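# Few or Many Cyclic Patterns: Lower Bounds and the Limits of Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic pattern kernels describe a labeled graph by the label sequences of its simple cycles. Horváth, Gärtner, and Wrobel proved that these patterns cannot be listed in output-polynomial time unless P = NP. We ask how far this hardness extends. For directed graphs on $n$ vertices, it is NP-hard to tell at most $2n$ patterns from at least $2^{n^{1-\varepsilon}}$. For undirected graphs, every constant-factor gap is NP-hard.

Our main result shows that, for undirected graphs, the gap between polynomially and exponentially many patterns is not NP-hard unless NP has quasi-polynomial algorithms. Given any undirected labeled graph and a number $N$, a deterministic algorithm running in time $2^{(\log nN)^{O(1)}}$ either correctly reports more than $N$ patterns or returns $2^{O(\log^2 nN)}$ strings that include all patterns. The proof rests on two unconditional lower bounds on the number of patterns.

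**Keywords:** graph mining, cyclic patterns, enumeration, graph minors

## 1. INTRODUCTION

A graph kernel can be evaluated through explicit feature sets only if these sets are small. For the cyclic pattern kernel of Horváth, Gärtner, and Wrobel [9], the critical quantity is the size of the set $\mathcal C(G)$ of cyclic patterns. Their Example 2 shows that it can be exponential. Their Proposition 3 shows that listing $N$ patterns in time polynomial in $n$ and $N$ is NP-hard. They therefore test whether a graph is well-behaved by bounding its number of *cycles*. This test rejects many graphs with few patterns, such as large unlabeled cliques.

The reduction behind their Proposition 3 hides a single pattern, that of a Hamiltonian cycle. It leaves open whether a graph can hide exponentially many patterns while appearing to have few.

In this paper, we show that directed graphs can do so, and that undirected graphs cannot hide them from a quasi-polynomial algorithm. For every undirected labeled graph, the cases
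$$|\mathcal C(G)|\le N\qquad\text{and}\qquad|\mathcal C(G)|>2^{c\log^2(nN)}$$
can be distinguished in time $2^{(\log nN)^{O(1)}}$, where $c$ is an absolute constant. Unless NP has quasi-polynomial algorithms, the second threshold cannot be lowered to $N\cdot2^{(\log nN)^{1-\varepsilon}}$.

Two lower bounds lead to this result. The first says that a graph has many patterns unless each highly connected part is labeled periodically once a few vertices are deleted. The second says that discarding the length and disjointness constraints inside such parts, the constraints that make the problem hard, increases the number of patterns at most quasi-polynomially.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 gives the hard gaps, Section 5 the two lower bounds, and Section 6 the algorithm. Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Graphs

Except in Proposition 4, graphs are simple and undirected, with labels $\lambda$ on vertices and edges. The *pattern* of a simple cycle is its sequence of labels, up to rotation and reversal.

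We write $\partial D$ for the set of vertices outside $D$ with a neighbor in $D$. Two vertex sets are *apart* if they are disjoint and no edge joins them. An *$A$-path* has distinct ends in $A$ and no inner vertex in $A$.

### 2.2 Words

**Letters** An edge traversed from $u$ to $v$ spells the letter $(\lambda(u),\lambda(uv),\lambda(v))$. If a path spells $x$, its reverse spells the word $\bar x$. A *traversal word* is spelled by going once around a simple cycle. Each pattern has at most $2n$ traversal words.

**Tapes** A *tape* is a periodic map $U$ from $\mathbb Z$ to letters. We write $U\xrightarrow{x}V$ if $x=U(0)\cdots U(|x|-1)$ and $V(i)=U(i+|x|)$ for all $i$. Given $x$, each of $U,V$ determines the other.

The reverse tape is $\bar U(i)=\overline{U(-1-i)}$, and $U$ is *symmetric* if $U=\bar U$. The relation $U\xrightarrow{x}V$ is equivalent to $\bar V\xrightarrow{\bar x}\bar U$.

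For nonempty $d$, let $[d]$ be the unique tape with $[d]\xrightarrow{d}[d]$. For nonempty $x$, the tape $[x\bar x]$ is symmetric, and
$$U\xrightarrow{x}V\text{ with }U,V\text{ symmetric}\quad\Longrightarrow\quad U=[x\bar x].\tag{1}$$

### 2.3 Havens

Given $G$ with $n$ vertices and $N\ge1$, put
$$k=\lfloor\log_2(2nN)\rfloor+1,\qquad z=1152k^2,\qquad q=9z+8.$$
Let $\theta$ be a sufficiently large fixed polynomial in $q$.

Suppose that $S$ has $3\theta q+1$ vertices and that, for every $X$ with $|X|<\theta$, some component $\beta(X)$ of $G-X$ contains more than two thirds of $S$. We then call $\beta$ a *haven*. It satisfies $\beta(X')\subseteq\beta(X)$ for $X\subseteq X'$, and it defines a tangle of order $\theta$.

The same $S$ defines havens in $G-Z$, in $G[\beta(Z)]$, and in $G[Z\cup\beta(Z)]$, with the order reduced by at most $|Z|$. The sets to which we apply havens have size at most a fixed polynomial in $q$, and $\theta$ is chosen to accommodate all these uses.

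A haven *lives in* $D$ if $\beta(\partial D)\subseteq D$. A set $X$ *covers* $R$ if $R\cap\beta(X)=\emptyset$. Let $\rho(R)$ be the minimum size of a cover. We call $R$ *independent* if $\rho(R)=|R|$. The following facts are standard.

**LEMMA 1.**

*(a) If $X$ covers $R$, then $\beta(X)\subseteq\beta(R)$. Minimum covers and subsets of independent sets are independent. An independent set $Y$ equals $\partial\beta(Y)$.*

*(b) If $X$ covers $R$, there are $\rho(R)$ disjoint $R$–$X$ paths avoiding $\beta(X)$. If both sets are independent, these paths lie in $\beta(R)$ except for their first vertices.*

*(c) Each $R$ has a minimum cover $X$, its closest cover, with $\beta(X)\subseteq\beta(X')$ for every minimum cover $X'$. Adding a vertex of $\beta(X)$ to $R$ or to $X$ increases $\rho$.*

*(d) If $X,X'$ are the closest covers of $R$ for havens $\beta,\gamma$, then $\beta(X)$ and $\gamma(X')$ are nested or apart.*

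PROOF. Part (a) follows from the definitions. For (b), a set separating $R$ from $X$ covers $R$, so Menger's theorem applies. If $X$ is independent, each of its vertices has a neighbor in $\beta(X)\subseteq\beta(R)$, which gives the second assertion.

For the rest we use
$$|\partial(D\cap D')|+|\partial(D\cup D')|\le|\partial D|+|\partial D'|,$$
$$|\partial(D\setminus(D'\cup\partial D'))|+|\partial(D'\setminus(D\cup\partial D))|\le|\partial D|+|\partial D'|.$$
By the first inequality, $\partial(\beta(X)\cap\beta(X'))$ is a minimum cover whenever $X$ and $X'$ are. This gives (c).

For (d), let $D=\beta(X)$ and $D'=\gamma(X')$. If $\gamma$ lives in $D$, the first inequality makes $\partial(D\cap D')$ a minimum cover for $\gamma$, so $D'\subseteq D$. The case that $\beta$ lives in $D'$ is symmetric. Otherwise the two havens live in the two sets on the left of the second inequality. Both boundaries are then minimum covers, and (c) shows that $D,D'$ are apart. □

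**LEMMA 2.** *Let $X$ be independent and $1\le h\le 2q$. There are an independent cover $Y$ of $X$ with $|Y|=h|X|$ and disjoint connected sets $B_x\ni x$, for $x\in X$, such that $|B_x\cap Y|=h$ and $B_x-x\subseteq\beta(X)\setminus\beta(Y)$.*

PROOF. Start with $Y=X$ and $B_x=\{x\}$. Replace $Y$ by its closest cover, extending the sets $B_x$ along the paths of Lemma 1(b). If $|B_x\cap Y|<h$, add a neighbor in $\beta(Y)$ of $B_x\cap Y$ to both $B_x$ and $Y$. By Lemma 1(c), $Y$ stays independent. Repeat these two steps. □

We also use the tangle form of the grid theorem [16]. The polynomial bound comes from [2], transferred to tangles in [11].

**THEOREM 3.** *There is a polynomial $f$ with the following property. For every tangle of order at least $f(g)$, the graph has a minor model of the $g\times g$ grid in which no row lies on the small side of a separation of order less than $g$.*

For a haven, this means that if $|X|<g$, every row avoiding $X$ lies in $\beta(X)$.

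## 3. RELATED RESULTS

The test in [9] relies on the cycle enumeration of Read and Tarjan [14]. The closest later result is by Horváth [8], who computes the kernel in time polynomial in the number of patterns on graphs of bounded treewidth. We know of no earlier quasi-polynomial test that separates polynomially from exponentially many patterns in arbitrary graphs.

Large treewidth forces polynomially many cycle lengths; see Gollin et al. [7]. Unlabeled cliques show that treewidth alone cannot force superpolynomially many patterns, so our bounds must use the labels. For walks in place of simple cycles, the corresponding question is the growth rate of a regular language, which can be found in polynomial time [6]. Lemma 6 is the usual source of exponential growth in that setting.

Several tools are borrowed:

- The growth process in Lemma 2 follows Leaf and Seymour [12].
- Lemma 1(d) is the uncrossing argument for isolating cuts [3].
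- The first half of the proof of Lemma 8 reproves a form of the rooted grid theorem of Marx, Seymour, and Wollan [13].
- The dynamic program ranges over all small separators as in [1], and it stores words as in [8].

Theorem 12 is similar in spirit to structure theorems for graphs labeled by abelian groups [17], although concatenation of words is not commutative.

## 4. HARD GAPS

We begin with two simple amplifications of known hardness results. In a directed graph, patterns are those of directed cycles, up to rotation.

**PROPOSITION 4.** *For every $0<\varepsilon<1$, it is NP-hard to distinguish directed graphs with at most $2n$ patterns from those with at least $2^{n^{1-\varepsilon}}$.*

PROOF. Deciding whether a digraph $H$ has disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-hard [5]. Add an arc $t_1s_2$ labeled 1 and an arc $s_1t_2$. Join $j$ copies cyclically by arcs from $t_2$ to the next $s_1$. All other labels are 0.

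In a no-instance, a cycle around the ring contains no 1, and any other cycle contains at most one. So there are at most $2n$ patterns. In a yes-instance, each copy can be crossed by the arc $s_1t_2$ or by a fixed path containing the 1. The positions of the 1s determine these choices, so there are at least $2^j/n$ patterns. Take $j$ to be a sufficiently large power of $|V(H)|$. □

**PROPOSITION 5.** *For undirected graphs and every constant $c>1$, distinguishing $|\mathcal C(G)|\le N$ from $|\mathcal C(G)|\ge cN$ is NP-hard, with $N$ in unary. For every $0<\varepsilon<1$, the same problem with $c$ replaced by $2^{(\log nN)^{1-\varepsilon}}$ cannot be solved in time $2^{(\log nN)^{O(1)}}$, unless NP has quasi-polynomial algorithms.*

PROOF. Let $L\ge2$ be the number of vertices of a longest path of $H$. For some $\delta>0$, it is NP-hard to distinguish $L\le\ell$ from $L\ge(1+\delta)\ell$ [10].

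Add vertices $s,t$ adjacent to all of $H$. The $s$–$t$ paths then have exactly $L$ different lengths. Join $j\ge3$ copies cyclically by edges from $t$ to the next $s$, labeled $1,\dots,j$. All other labels are 0.

Cycles around the ring have $L^j$ patterns, and the others have at most $2L$. With $N=2\ell^j$, the gap is at least $(1+\delta)^j/2$. Take $j$ constant for the first claim. For the second, take $j=\lceil\log^a|V(H)|\rceil$ with $a/(a+1)>1-\varepsilon$. □

## 5. LOWER BOUNDS ON THE NUMBER OF PATTERNS

### 5.1 Forked Networks

A *network* is a connected subgraph with two distinguished ends. Its words are those of the paths from the first end to the second. A set of words is *forked* if it contains two words neither of which is a prefix of the other, or two neither of which is a suffix of the other. A network is forked if its set of words is.

**LEMMA 6.** *If $G$ contains $2k$ disjoint forked networks joined in series into a ring, then $|\mathcal C(G)|>N$.*

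PROOF. After reversing the ring if necessary, $k$ networks each have two words that are incomparable as prefixes. Choose between these words independently, and fix the rest of the cycle. This gives $2^k>2nN$ distinct traversal words. □

**LEMMA 7.** *Let $d,d'$ be nonempty. If $\{x,xd\}\cdot s\cdot\{\overline{x'},\overline{x'd'}\}$ is not forked, then $[d]\xrightarrow{s}\overline{[d']}$.*

PROOF. Comparing prefixes shows that $s\overline{d'}$ is a prefix of $ds\overline{d'}$, so the latter word has period $|d|$. Comparing suffixes shows that it also has period $|d'|$. Its length is at least $|d|+|d'|$, so it has period $\gcd(|d|,|d'|)$ by the Fine–Wilf theorem [4]. Its periodic extension is $[d]$ just before $s$ and $\overline{[d']}$ just after $s$. □

**LEMMA 8.** *Let $Y$ be independent, with $1\le|Y|\le q$. Then $G[Y\cup\beta(Y)]$ contains disjoint networks, called legs, one from each $y\in Y$ to a vertex $y^*$, such that:*

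*(a) each leg has words of two different lengths;*

*(b) for every nonempty matching $\mu$ on $Y$, there are disjoint paths between vertices $y^*$, internally disjoint from the legs, that join the pairs of $\mu$ and their legs into a single ring.*

PROOF. Work in $G[Y\cup\beta(Y)]$, where $Y$ remains independent, and put $\ell=|Y|$. Lemma 2 with $h=2\ell$ gives a set $Y^+$ and sets $B_y$. Theorem 3 gives a grid model of side $g=40\ell^3$ inside $\beta(Y^+)$.

For every row after the first $\ell$, choose a rooted spanning tree of the union of its branch sets. If $|Q|<|Y^+|$, then $\beta(Q)$ contains a vertex of $Y^+$ and one of these trees. By Menger's theorem, $Y^+$ can therefore be linked to distinct roots.

Choose such a linkage with the fewest edges outside the trees. It avoids every tree whose root is unused, since otherwise a path could be diverted to that root. So it meets at most $2\ell^2$ of these rows, and it misses a band of $10\ell$ consecutive ones.

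Let $H$ be the leftmost square subgrid of this band. Contract the first $\ell$ branch sets of its top row to *sinks*, and temporarily delete the rest of $H$. From the $i$th sink, follow the grid up to row $i$, right to column $g+1-i$, and down to the last row. These $\ell$ hooks are disjoint.

A set of fewer than $\ell$ vertices misses some hook and some $B_y$. It also misses one of the $2\ell$ linkage paths starting in $B_y$ together with the row where that path ends. Thus it does not separate $Y$ from the sinks. Menger's theorem now gives a model of $H$ in which the first $\ell$ branch sets of the top row contain the vertices of $Y$.

Inside $H$, route each $y$ downward to a private $3\times2$ subgrid. Enter this subgrid at a top corner and leave from the opposite corner by one more downward edge. The resulting graph has maximum degree three, so it lifts to a subdivision in $G$. This is the leg, and $y^*$ is its first vertex in the last branch set. The two routes using the middle rung have greater total length than the two avoiding it, which proves (a).

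For (b), if $\mu$ has at least two pairs, some two consecutive matched vertices are not partners. Join them, merge their pairs, and continue. Finally join the last pair. This gives a noncrossing matching that forms one cycle with $\mu$, and it can be routed in the remaining rows of $H$. □

### 5.2 Periodic Cores

Assign a tape $U_a$ to each vertex of a set $A\subseteq V(H)$. A path from $a$ to $b$ with word $x$ *obeys* the assignment if $U_a\xrightarrow{x}\bar U_b$. This does not depend on the direction of the path.

The pair $(H,A)$ is *periodic* if some assignment is obeyed by every path with distinct ends in $A$, including those with inner vertices in $A$. Such a path *reads* each of its edges with the tape reached just before that edge.

For a path $P$ with word $x$, put $\langle P\rangle=[x\bar x]$. The pair $(H,A)$ is *coherent* if, for each $a\in A$, all $A$-paths $P$ starting at $a$ have the same $\langle P\rangle$. A coherent pair is periodic, with these symmetric tapes as the assignment.

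**LEMMA 9.** *In a periodic pair with a fixed assignment, all paths between distinct vertices of $A$ that traverse an edge $e$ in the same direction read it with the same tape. Coherence is decidable in polynomial time.*

PROOF. Passing to the $A$-subpath through $e$ does not change the tape, so we consider only $A$-paths through $e$ in the given direction. Let $P'$ be one of them. Among those that read $e$ with a given tape, choose $P$ with the fewest edges outside $P'$. We show that $P=P'$.

Suppose not. Deleting $e$ splits each path into two *halves*, which we direct from $A$ toward $e$. Either half determines the tape. If a half of $P'$ is not contained in $P$, follow it for as long as it runs along $P$. Its *detour* is the subpath from there to the next vertex of $P$.

Suppose that a detour starts at a vertex of $A$ outside $P$, or has both ends on the same half of $P$. Substitute it for the corresponding part of the half on which it ends. The other half is unchanged, and the discarded part has an edge outside $P'$. This contradicts the choice of $P$.

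So some half of $P'$ meets both halves of $P$. The other half of $P'$ then has a detour too, and the two detours cross between the halves of $P$ in opposite directions. Let them end at $u$ on the first half and at $u'$ on the second. Let $m$ be the word of $P$ from $u$ to $u'$.

From the first end of $P$, we reach $u$ along $P$ with a tape $V$, and $u'$ along $P'$ with a tape $V'$. From the second end, we reach $u$ along $P'$ with a tape $W$, and $u'$ along $P$ with a tape $W'$. Joining these routes at $u$ and at $u'$ gives $V=\bar W$ and $V'=\overline{W'}$. The path $P$ therefore gives $V\xrightarrow{m}V'$.

Let $P^*$ follow $P'$ from the second end to $u$, then $P$ to $u'$, and then $P'$ to the first end. It gives $W\xrightarrow{m}\overline{V'}$, that is, $V'\xrightarrow{\bar m}V$. Hence $V=[m\bar m]$ is symmetric, and $W=V$. So $P^*$ reads $e$ with the same tape as $P$ and has fewer edges outside $P'$, a contradiction.

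To test coherence, consider each directed path of one or two edges, and use flows to find an $A$-path containing it, if one exists. Add the reverses of the paths found, and read each path $P$ starting from $\langle P\rangle$. Check that paths with the same first vertex start with the same tape, and that each directed edge is always read with the same tape.

These conditions are necessary by the first part. If they hold, induction along any $A$-path shows that it obeys the resulting symmetric assignment. Coherence then follows from (1). □

For a haven $\beta$ and a set $Z$ with $|Z|\le z$, define the *core*
$$K=\{v\notin Z:\ v\in\beta(Z\cup X)\text{ whenever }|X|\le2\text{ and }v\notin X\}.$$

**LEMMA 10.** *Every component of $G-Z-K$ has at most two neighbors in $K$, and $\beta$ does not live in it.*

PROOF. Work in $G-Z$. Call a connected set *thin* if it has at most two neighbors and $\beta$ does not live in it. The vertices outside $K$ are exactly those in thin sets.

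Let $B$ be a maximal thin set, and suppose that a vertex of $\partial B$ lies in a thin set $B'$. Either $B\subsetneq B'$, or $\partial B'$ meets $B$ and $B\cup B'$ is thin. Both contradict maximality. Hence $\partial B\subseteq K$. □

The next lemma confines a failure of coherence behind a cut of constant size.

**LEMMA 11.** *Suppose that $(G-Z,K)$ is not coherent. Then there is a set $X$, independent in $G-Z$ and with $|X|\le12$, such that $(F,X)$ is not periodic, where $F=G[\beta(Z)\setminus\beta(Z\cup X)]$.*

PROOF. Work in $G-Z$. Let $P,P'$ be $K$-paths from $v$ to $w,w'$ with $\langle P\rangle\ne\langle P'\rangle$.

Each $u\in K$ has three neighbors that are independent after $u$ is deleted. Indeed, suppose that at most two have been chosen, with closest cover $Q$. Since $u\in\beta(Q)$, it has a neighbor in $\beta(Q\cup\{u\})$, which can be added by Lemma 1(c).

Let $X$ be a minimum cover of $v,w,w'$ and their three triples. By Lemma 1(b), each $u\in\{v,w,w'\}$ has a *fan* in $F$, consisting of three paths to $X-u$ that share only $u$.

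Assume that $(F,X)$ is periodic. Reading the fan toward $u$ gives tapes $V_1,V_2,V_3$ with $V_i=\bar V_j$ for $i\ne j$. So all three equal one symmetric tape $V_u$.

If $P$ has inner vertices, they lie in a component $B$ of $G-Z-K$ with neighbors $v,w$. By Lemma 10, $\beta(X)$ avoids $B\cup\{v,w\}$. Thus $P\subseteq F$ and $B\cap X=\emptyset$.

We change one path of the fan at $v$ so that it starts with $P$. If a path of this fan contains $w$, replace its part before $w$ by $P$. Otherwise, take a path of the fan at $w$ that avoids $v$. Follow it until it ends or first meets the fan at $v$, and in the latter case continue along the path met. No retained part enters $B$, because a path can cross $B$ only between $v$ and $w$.

Combining the new path with an unchanged one gives a path between vertices of $X$ that starts reading $P$ with $V_v$. Symmetrically, some such path finishes reading $P$ with $V_w$. By Lemma 9, the word of $P$ leads from $V_v$ to $V_w$. So $V_v=\langle P\rangle$ by (1). The same argument gives $V_v=\langle P'\rangle$, a contradiction. □

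**THEOREM 12 (first lower bound).** *If some haven has no set $Z$ with $|Z|\le z$ for which $(G-Z,K)$ is coherent, then $|\mathcal C(G)|>N$.*

PROOF. Put $Z_0=\emptyset$. For $j=1,\dots,2k$, do the following:

1. Apply Lemma 11 to $Z_{j-1}$, obtaining $X_j$ and $F_j$.
2. Apply Lemma 2 to $X_j$ in $G-Z_{j-1}$ with $h=48k$, obtaining $Y_j$ and sets $B_x$.
3. Let $Z_j$ be a minimum cover of $Z_{j-1}\cup Y_j$ in $G$.

This is possible because $|Z_j|\le576kj\le z$. The sets $D_j=\beta(Z_j)$ decrease. Both $F_j$ and the sets $B_x$ with $x\in X_j$ lie in $D_{j-1}\setminus D_j$, and $B_x$ meets $F_j$ only in $x$. Put $X=\bigcup_jX_j$, so that $|X|\le24k$.

*Linking $X$ to the haven.* Use Lemma 1(b) in $G-Z_{j-1}$ to link $Y_j$ to $Z_j$. Use it in $G$ to link each $Z_i$ to $Z_{i+1}$. Concatenation gives $48k$ disjoint paths from each $B_x$ to $Z_{2k}$, none of which leaves a set $D_i$ after entering it.

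If such a path meets $F_i$, it afterward avoids $Z_{i-1}$ and ends next to $D_{2k}\subseteq\beta(Z_{i-1}\cup X_i)$. It must therefore meet $X_i$. So at least $24k$ of the paths from $B_x$ avoid every $F_i$.

A set of fewer than $|X|$ vertices misses some $B_x$ and one of these $24k$ paths. By Menger's theorem, $X$ is linked to a set $Y\subseteq Z_{2k}$ in
$$G-D_{2k}-\bigcup_i\bigl(V(F_i)\setminus X_i\bigr).$$
Apply Lemma 8 to $Y$ in $G-(Z_{2k}\setminus Y)$, and prolong the legs along this linkage to $X$.

*Finding forked networks.* For each $x\in X$, read two words of different lengths along its leg toward $x$. If they have the form $u,ud$, put $U_x=[d]$. Otherwise the leg is forked, and we choose $U_x$ arbitrarily.

Since $(F_j,X_j)$ is not periodic, some path in $F_j$ between distinct vertices of $X_j$ disobeys this assignment. This path and its two legs form a forked network, either because one of the legs is forked or by Lemma 7. Lemma 8(b) joins these $2k$ networks into a ring, and Lemma 6 applies. □

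### 5.3 Relaxed Cycles

Assume now that every haven $\beta$ has a fixed set $Z_\beta$ of size at most $z$ whose core $K_\beta$ gives a coherent pair.

**Hubs** Let $\beta,\gamma$ be havens. Let $Y$ be independent for $\gamma$ in $G-Z_\beta$, with $|Y|\le8z+8$, and put $D=\gamma(Z_\beta\cup Y)$. Suppose that $G-Z_\beta-D$ contains $|Y|$ disjoint paths from $K_\beta$ to $Y$. Then $D$ is a *hub* with *terminals* $Y$. Note that $|\partial D|\le q$.

Fix one such linkage. For $y\in Y$, let $U_y$ be the tape of the first vertex of its path, shifted by the length of that path. Every path in $G[D\cup Y]$ between distinct terminals extends along the linkage to a path between vertices of $K_\beta$. It therefore obeys the tapes $U_y$. The terminals and tapes are part of the data of a hub.

**Relaxed cycles** Choose hubs that are pairwise apart and delete their vertices. For each hub, add a matching of *virtual edges* on its terminals. A virtual edge from $y$ to $y'$ may spell any word $x$ with $1\le|x|\le n$ and $U_y\xrightarrow{x}\bar U_{y'}$.

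A *relaxed cycle* is a simple cycle in such a multigraph that contains at least one real edge. Its word has length less than $n^2$. Neither the lengths nor the pairing of its virtual edges need be realizable in $G$.

**THEOREM 13 (second lower bound).** *Let $M=n^2(9n^6N^2)^{2k}$. If the relaxed cycles spell more than $M$ words, then $|\mathcal C(G)|>N$.*

PROOF. Assume $|\mathcal C(G)|\le N$. Then traversal words have at most $3n^2N$ distinct factors.

Consider a relaxed cycle with virtual edges. Deleting them leaves paths of $G$, possibly single vertices, which we call *segments*. Each end of a segment receives a tape from the adjoining virtual edge. A segment from $y$ to $y'$ with word $s$ is *clean* if $\bar U_y\xrightarrow{s}U_{y'}$, and *dirty* otherwise. This does not depend on its direction.

Treat the hubs one at a time. Removing the virtual edges of a hub from the current ring pairs up its used terminals. Delete $Z_\beta$ and the unused terminals, and apply Lemma 8 to this matching. This reconnects the pieces into a single ring through the hub. In the end we have a ring in $G$ that contains every segment, with a private leg at each end of each segment.

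Both routes through the leg at $y$ extend, in the same way, to paths between terminals. These paths obey the tapes. Read toward $y$, the two routes therefore spell words $u,ud$ with $[d]=\bar U_y$. By Lemma 7, each dirty segment and its legs form a forked network. By Lemma 6, fewer than $2k$ segments are dirty. The ring also shows that every segment word and every such $d$ is a factor of a traversal word.

Return to the original relaxed cycle. Between consecutive dirty segments it follows a single tape $\overline{[d]}$. If no segment is dirty, the whole cycle does so. Up to rotation, its word is thus a product of $2k$ blocks, possibly empty. Each block is a factor of a traversal word, followed by fewer than $n^2$ letters of a tape determined by another such factor. The same holds trivially for cycles without virtual edges.

There are at most $9n^6N^2$ blocks and $n^2$ rotations, and hence at most $M$ words. □

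## 6. TESTING WELL-BEHAVEDNESS

We keep the assumption of Section 5.3. We show that every real cycle has a relaxed version that can be built across small separators.

**LEMMA 14.** *Let $C$ be a cycle with an edge $ab$. There are hubs, pairwise apart and avoiding $a,b$, such that:*

*(a) every edge of $C$ leaving a hub ends at one of its terminals;*

*(b) the graph $G^\circ$ obtained by deleting each hub $D$ and making $\partial D$ a clique has treewidth at most $4\theta q$.*

PROOF. We prove the following claim by induction on $|R|$. If $|\partial R|\le2z+4$, there are hubs inside $R$, pairwise apart and satisfying (a), such that every haven living in $R$ lives in one of them.

For each haven living in $R$, take its component behind the closest cover of $\partial R$. By Lemma 1(d), the maximal such components are pairwise apart, so we may treat them separately. We may thus assume that $R=\beta(\partial R)$ and that $\partial R$ is independent for $\beta$. Write $Z=Z_\beta$ and $K=K_\beta$.

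Let $T$ consist of the vertices outside $Z$ that lie in $\partial R$ or are adjacent to $Z$ along $C$. Then $|T|\le4z+4$. *Mark* the components of $G-Z-K$ that meet $T$. Let $Y_0$ consist of $T\cap K$ and the neighbors in $K$ of marked components. By Lemma 10, $|Y_0|\le8z+8$.

Let $R'$ be $R$ without $Z$, $Y_0$, and the marked components. The set $R'$ and the sets $R\cap B$, for marked $B$, are pairwise apart. Their union is $R\setminus(Z\cup Y_0)$, so every haven living in $R$ lives in one of them.

For a marked $B$, the set $\partial B$ has size at most $z+2$ and covers $B\cap\partial R$. Independence gives $|B\cap\partial R|\le z+2$, and hence $|\partial(R\cap B)|\le2z+4$. Since $\beta$ does not live in $B$, the set $R\cap B$ is smaller than $R$, and induction applies.

For $R'$, we have $\partial R'\subseteq Z\cup Y_0$, and no edge of $C$ joins $Z$ to $R'$. In $G-Z$, take the closest cover of $\partial R'\setminus Z\subseteq K$ for each haven living in $R'$. By Lemma 1(a,b), the components behind these covers are hubs, and they satisfy (a). By Lemma 1(d), the maximal ones are pairwise apart. This proves the claim.

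Apply the claim to $R=V(G)\setminus\{a,b\}$, in which every haven lives. A set $S\subseteq V(G^\circ)$ of size $3\theta q+1$ cannot define a haven, since that haven would live in a hub disjoint from $S$. So some $X$ with $|X|<\theta$ leaves at most two thirds of $S$ in each component of $G-X$.

Replace each vertex of $X$ that lies in a hub $D$ by $\partial D$. This gives such a separator in $G^\circ$, of size at most $\theta q$. If every set of $3t+1$ vertices of a graph has a separator of this kind of size at most $t$, the standard recursive construction [15] gives treewidth at most $4t$. This proves (b). □

**Algorithm 1** FEW OR MANY PATTERNS

**Require:** undirected labeled graph $G$ and integer $N\ge1$
**Ensure:** MANY, only if $|\mathcal C(G)|>N$, or a superset of $\mathcal C(G)$ of size at most $M$

```
1: for all havens β do
2:    search for a set Z, |Z| ≤ z, whose core gives a coherent pair
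3:    if there is none then return MANY
4: list all hubs with their terminals and tapes
5: generate words of relaxed cycles by the dynamic program below
6: if there are more than M words then return MANY
7: return the pat of these words, up to rotation and reversal
```

**THEOREM 15.** *Algorithm 1 is correct and runs in deterministic time $2^{(\log nN)^{O(1)}}$. Here $M=2^{O(\log^2nN)}$.*

PROOF. Steps 1–4 take time $n^{O(\theta q)}$, using exhaustive search, flows, and Lemma 9. Step 3 is correct by Theorem 12, and Step 6 by Theorem 13. It remains to describe Step 5.

*Fragments.* Put $w=4\theta q+3$. A *piece* is a connected set $D$ with $|\partial D|\le w$. There are $n^{O(w)}$ pieces. A *fragment* of $D$ is a system of disjoint paths with ends in $\partial D$, generated by one of three rules:

- the empty system;
- a matching of virtual edges, if $D$ is a hub;
- for some $v\in D$ such that all components of $D-v$ are pieces, the union of one fragment from each component and some edges from $v$ to $\partial D$, provided this union is again such a system.

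For each edge $ab$ and each component of $G-\{a,b\}$, we close every fragment that consists of one $a$–$b$ path with the edge $ab$. The hubs used in a derivation are pairwise apart, so the result is a relaxed cycle.

*Every pattern is generated.* Given a cycle $C$ through $ab$, take the hubs of Lemma 14. For each hub, replace every maximal subpath of $C$ whose edges all meet the hub by a virtual edge. These subpaths are disjoint, end at terminals, and obey the tapes. We obtain a relaxed cycle with the same word.

Add $a,b$ to every bag of a rooted tree decomposition of $G^\circ$ of width at most $4\theta q$. Order the vertices by the depth of their highest bags, with $a,b$ first. After any initial part of this order is deleted, each component of $G^\circ$ has all its neighbors in one bag. After the same deletion, each component of $G$ is a hub or has the same neighbors as one of these components. So this order derives the relaxed cycle.

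*Running time.* Process the pieces by increasing size, and form unions one component at a time. The *type* of a fragment or partial union specifies the degrees of its boundary vertices and the pairing of its path ends. Its *record* also specifies the words of the paths. Whether a union is legal depends only on the types, and its record depends only on the records.

For each stage and type, store the distinct records. If there are more than $M(n^2+1)^{w+1}$, mark the table as overflowing instead. Also mark every table obtained by a legal combination of nonempty tables, one of which overflows.

Suppose that a final table overflows. Then some table really exceeds the bound, and all its records can be completed to relaxed cycles in one and the same way. A record is determined by the resulting word and the positions of at most $w+1$ path ends. So there are more than $M$ words, and Step 6 applies. If no final table overflows, the final tables are exact.

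The total time is polynomial in $M$ and $n^{\theta q}$. □

**COROLLARY 16.** *For fixed $c,\varepsilon>0$, undirected labeled graphs with at most $n^c$ cyclic patterns can be distinguished from those with at least $2^{n^\varepsilon}$ in quasi-polynomial time. Hence Proposition 4 has no undirected analogue unless NP has quasi-polynomial algorithms.*

PROOF. Run Algorithm 1 with $N=\lceil n^c\rceil$. For large $n$, we have $M<2^{n^\varepsilon}$. □

## 7. CONCLUSION AND FUTURE WORK

We have bounded from both sides how far the hardness result of [9] can be strengthened for undirected graphs. In time quasi-polynomial in $nN$, at most $N$ patterns can be told from $(nN)^{O(\log nN)}$. Unless NP has quasi-polynomial algorithms, they cannot be told from $N\cdot2^{(\log nN)^{1-\varepsilon}}$. Whether the threshold $(nN)^{O(1)}$ can be reached remains open, and the proof of Proposition 5 connects this question to the approximation of longest paths.

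The algorithm is not practical. Its list may contain strings that are not patterns, and its answer MANY does not come with $N$ explicit patterns. It would be interesting to produce such patterns within the same time bound.
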